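# Wide Networks of Every Depth Provably Need (Length/Separation)^{5/4} Samples to Classify Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Buchanan, Gilboa and Wright proved that a deep, wide ReLU network learns to label every point of two disjoint curves on the sphere, from a number of samples exponential in their length and curvature. We determine how far this number can be lowered in the infinite-width, neural tangent kernel (NTK) limit. Let $\nu$ be the total length divided by the angle injectivity radius. Nearest neighbors succeed with $O(\nu\log\nu)$ samples. We construct one pair of curves on which gradient descent needs $\tilde\Omega(\nu^{5/4})$ samples, at every depth and every stopping time. We prove a matching upper bound for all pairs of curves, independent of the ambient dimension and valid already with one hidden layer. On individual geometries, however, every layer can matter: for each $L$ there are curves that depth $L+1$ separates with $O(\nu\log\nu)$ samples, while all smaller depths need $\Omega(\nu^{5/4})$.

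## 1 Introduction

Data near a low-dimensional manifold are expected to be learnable once the samples cover the manifold at the scale of its features. The *two curve problem* [1, 2] tests this expectation for neural networks. A network is trained on labeled samples from two disjoint curves on the sphere, and it succeeds if it labels all points of both curves correctly.

Wang, Buchanan, Gilboa and Wright [1, Theorem 3.2] prove success for general curves. They use $N\ge L^{10}$ samples, where the depth $L$ is exponential in length times curvature, and in a "clover number" that counts near self-intersections. They note that these rates are not optimal, and ask whether some geometries require a deep NTK to be separated efficiently.

We answer both questions for sample complexity at infinite width. The benchmark is the covering scale $\nu=\mathrm{len}/\Delta$, where $\Delta$ is the angle injectivity radius of [1]. The exponential requirement can be lowered to $\nu^{5/4}$, up to logarithms, and no choice of depth lowers it further (Theorems 3.1 and 3.2). Thus a wide network can fail long after its samples have resolved the geometry. In the worst case one hidden layer is as good as any number, but on suitable geometries a single extra layer changes the exponent from $5/4$ to $1$ (Theorem 3.3).

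### 1.1 Related Work

**Networks on manifolds.** The problem was introduced in [2], which treats a pair of circles, and solved for general curves in [1]. Both give sufficient conditions only. We know of no earlier sample lower bound for it above the covering scale. We use estimates from [1] on how angles evolve across layers, and its idea of splitting a constant off the kernel.

**Depth in the kernel regime.** Deep and shallow ReLU NTKs have essentially the same reproducing kernel Hilbert space (RKHS) [4, 5]. Sample complexity separations are known between norm-regularized networks of depths two and three [6], and between the NTK and non-kernel estimators [7]. Our separation is between the NTKs of consecutive depths.

**Shortcut features.** A norm-minimizing learner prefers a spurious feature when the cost of fitting without it grows with the data [8, 9]; see [10] for an NTK analysis. Our example uses this mechanism. It also uses the standard device from manifold estimation of hiding a bump of width $w$ and height $w^2$ between samples [11].

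**Kernel interpolation.** Our upper bound is a superconvergence estimate in the sense of [12–14], where the constants depend on the manifold in an unspecified way. Here that dependence is the quantity of interest. As in [5], we compare the NTK with a Laplace-type kernel through Taylor coefficients.

## 2 Problem Formulation

**Notation.** The letters $c,C$ denote positive absolute constants, and $c_L,C_L$ depend only on $L$. We write $A\asymp B$ if $cB\le A\le CB$.

### 2.1 The Two Curve Problem at Infinite Width

An *instance* consists of two disjoint smooth regular simple closed curves $\mathcal M_\pm\subset\mathbb S^{n_0-1}$ and a probability measure $\mu$ on their union $\mathcal M$. All angles between points of $\mathcal M$ are at most $\pi/2$, and $\mu$ has density $\rho\ge\rho_{\min}>0$ with respect to arc length. The label is $y=\pm1$ on $\mathcal M_\pm$. A function $f$ *separates* the curves if $yf>0$ on all of $\mathcal M$.

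Let $\varphi(t)=\arccos\big((1-t/\pi)\cos t+(\sin t)/\pi\big)$, and let $\varphi_j$ be its $j$-fold iterate. For $L$ hidden layers, define $K(x,x')=\Psi(\langle x,x'\rangle)$ by

$$\Psi(\cos t)=\psi(t)=\sum_{j=0}^{L-1}\cos\varphi_j(t)\prod_{i=j}^{L-1}\Big(1-\frac{\varphi_i(t)}\pi\Big).\tag{2.1}$$

This is the infinite-width limit of the NTK of the networks in [1, 2], divided by half the width [2, Theorem 2]. The cosine factors are omitted in [1], where $L$ is large. We keep them because we also study small depths.

Given $N$ independent samples $x_j\sim\mu$, gradient descent in the NTK limit [3] is

$$f_0=0,\qquad f_{k+1}=f_k+\frac\tau N\sum_{j=1}^NK(\cdot,x_j)\big(y(x_j)-f_k(x_j)\big),\qquad 0<\tau\le\frac1L.\tag{2.2}$$

The condition $f_0=0$ corresponds to subtracting the initial network output; see also Remark 3.4. A *stopping rule* selects the output index $k\ge1$ as any measurable function of the labels and the Gram matrix $(K(x_i,x_j))$.

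### 2.2 Key Geometric Properties

We use the parameters of [1]. Let $\mathrm{len}$ be the total length and $\kappa$ the maximal geodesic curvature. Put $\hat\kappa=\max\{\kappa,2/\pi\}$ and $\tau_1=1/(\sqrt{20}\,\hat\kappa)$. Let $d_{\mathcal M}$ be the distance along the curves, infinite between different curves. Then

$$\Delta=\min\Big\{\tau_1,\ \inf_{d_{\mathcal M}(x,x')\ge\tau_1}\angle(x,x')\Big\},\qquad \nu=\frac{\mathrm{len}}\Delta .$$

The clover number is zero exactly when $d_{\mathcal M}(x,x')\ge\tau_1$ implies $\angle(x,x')>\frac{19}{20}\tau_1$.

Call an instance *near-uniform* if $\mu(\mathcal M_\pm)=\frac12$ and $\frac12\le\rho\cdot\mathrm{len}\le2$. On such an instance, $O(\nu\log\nu)$ samples meet every arc of length $\Delta$ with high probability. The nearest neighbor rule then separates the curves.

## 3 Main Results

**Theorem 3.1 (Lower bound at every depth).** For every $0<r\le\frac14$ and every integer $m\ge C$, there is a near-uniform instance with $n_0=8m^2+4$, clover number zero, and

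$$\Delta\asymp r,\qquad \hat\kappa\asymp 1/r,\qquad \mathrm{len}\asymp mr,$$

with the following property. For every depth $L\ge1$, step size, stopping rule and sample size

$$N\le c\,m^{5/4}/\sqrt{\log m},$$

the output of (2.2) separates the curves with probability at most $1/4$.

Here $\nu\asymp m$. The theorem covers long curves with fixed separation and curvature ($r=1/4$), as well as curves of bounded length ($r=1/m$). Its exponent is optimal.

**Theorem 3.2 (Matching upper bound).** Fix any depth $L\ge1$, any instance in any dimension, and $0<\delta<1$. If

$$N\ge\frac{C_L}{\rho_{\min}\,\mathrm{len}}\;\nu^{5/4}\log^{9/4}(\nu/\delta),$$

then with probability at least $1-\delta$, the iterate $f_k$ separates the curves for all $k\ge k_0$. Here $k_0$ depends only on $\tau$ and the Gram matrix.

So the worst-case sample complexity over near-uniform instances, with the best choice of depth, is $\nu^{5/4}$ up to logarithms. The clover number and the higher derivatives of the curves play no part in the upper bound. The next theorem shows that depth does matter instance by instance.

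**Theorem 3.3 (Strict depth hierarchy).** For every $L\ge1$ there is $r>0$ such that, for every integer $m\ge C_L$, some instance with the geometric properties in Theorem 3.1 satisfies both statements below.

1. At every depth $L'\le L$, for every step size, stopping rule and $N\le c_Lm^{5/4}$, the output separates the curves with probability at most $1/4$.
2. At depth $L+1$, for every step size there is a deterministic $k\le C_Lm/\tau$ such that, for every $N\ge C_Lm\log m$, the iterate $f_k$ separates the curves with probability at least $1-1/m$.

By Theorem 3.2, the exponent in the first statement cannot be increased.

**Remark 3.4 (Random initial output).** Suppose $f_0$ is symmetric and independent of the sample, as under Gaussian initialization. The output becomes $f+\xi$, where $f$ is the output from zero and $\xi$ is symmetric given the sample. If $f+\xi$ and $f-\xi$ both separate the curves, so does $f$. Hence both lower bounds persist, with failure probability at least $3/8$.

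## 4 Proof Sketch

Take $r$ constant in this section. Full proofs are in the appendices.

### 4.1 A Faint Coordinate and a Short Dent

Start with two curves of length about $m$ whose distant parts point in nearly orthogonal directions from a common center. Fitting the labels piece by piece costs squared RKHS norm of order $m$. Now add a coordinate equal to $\pm\eta$ on $\mathcal M_\pm$. Fitting the labels with this coordinate costs about $\eta^{-2}$, so the network prefers it once $\eta\gg m^{-1/2}$.

A curve of bounded curvature can reverse so faint a coordinate within an arc of length $\sqrt\eta\approx m^{-1/4}$. We call this arc a *dent*. Its mass is about $m^{-5/4}$, and it is mislabeled unless it is sampled.

The work lies in making this uniform over depths, stopping times and sample sizes. A spectral inequality bounds the energy of every iterate by a single scalar, the correlation of its coefficients with the labels (Lemma C.1). That scalar is also the weight placed on the faint coordinate. Translation symmetry converts the energy bound into a bound at the dent.

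### 4.2 The Effect of One More Layer

At the dent, nearby samples contribute an average amount $\lambda$ toward the correct label. The faint coordinate contributes $\beta$ toward the wrong one. For small $r$, the ratio $\lambda/\beta$ is ordered by $\ddot\psi(0)/|\dot\psi(0)|$, which strictly increases with depth. We choose $\eta$ so that the ratio crosses $1$ between depths $L$ and $L+1$.

### 4.3 Interpolation Between Samples

On any instance, the interpolant has RKHS norm $\tilde O(\sqrt{\mathrm{len}}/\Delta)$. It has kinks at the samples, but between them its second derivative is at most $\tilde O(\Delta^{-3/2})$ times this norm. The error in a gap of length $h$ is therefore $\tilde O\big((h/\Delta)^2\sqrt\nu\big)$. This is small once $h\ll\Delta\nu^{-1/4}$, which is the length of the dent.

## 5 Discussion

**When depth helps.** Two kernels can easily disagree in a region that has no nearby samples. In Theorem 3.3 the shallower networks fail even when every point lies within $o(\Delta)$ of a sample. The extra layer helps by making local fitting cheaper relative to the faint coordinate. We do not claim that it helps on every instance.

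**Limitations.** Our theorems concern the limiting dynamics (2.2) and give no bounds on the width. The hard instances have ambient dimension of order $\nu^2$, and the optimal exponent in a fixed dimension may be smaller. Theorem 3.2 does not optimize the number of iterations, and the second part of Theorem 3.3 uses early stopping.

## A Bounds for the Kernel

The functions $k_0(u)=\frac12+\frac1\pi\arcsin u$ and $k_1(u)=\frac1\pi+\int_0^uk_0$ have nonnegative Taylor coefficients. Moreover $1-t/\pi=k_0(\cos t)$ and $\cos\varphi(t)=k_1(\cos t)$. Hence

$$\Psi(u)=\sum_{n\ge0}a_nu^n,\qquad a_n\ge0,\qquad \Psi(1)=L.$$

So $K$ is positive semidefinite, and $\Psi$ is nonnegative, increasing and convex on $[0,1]$. We write $\mathcal H$ for the RKHS of $K$.

We use the following facts from [1, Lemmas F.2, F.3, G.4–G.6]. The map $\varphi$ is increasing and $C^3$ on $[0,\pi]$, with $\varphi(t)=t-t^2/(3\pi)+O(t^3)$. For $j\ge1$,

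$$\frac t{1+jt/\pi}\le\varphi_j(t)\le\frac t{1+jt/(3\pi)}\le\varphi_j(t)+C\frac{\log(1+j)}{j^2}.\tag{A.1}$$

In particular, the kernel as a function of Euclidean distance, $\chi(d)=\Psi(1-d^2/2)=\psi(2\arcsin(d/2))$, is $C^3$ on $[0,\sqrt2]$.

**Lemma A.1.** Uniformly in $L\ge1$ and $0\le u<1$,

$$\Psi'(u)\asymp\frac{L^2}{\sqrt{1-u}\,\big(1+L\sqrt{1-u}\big)^2}.\tag{A.2}$$

Moreover, the following quantity is strictly increasing in $L$:

$$\vartheta_L:=\frac{\chi''(0)}{-\chi'(0)}=\frac{10(L-1)}{9\pi}-\frac{2\pi}{L+1}.\tag{A.3}$$

*Proof.* Let $0<t\le\pi/2$ and $\Pi_j=\prod_{i<j}(1-\varphi_i/\pi)$. By (A.1), $\varphi_j\asymp t/(1+jt)$ and

$$\log\Pi_j=-\frac1\pi\sum_{i<j}\frac t{1+it/(3\pi)}+O(1)=-3\log(1+jt)+O(1).$$

The chain rule gives $\dot\varphi_j\sin\varphi_j=\Pi_j\sin t$, so $\dot\varphi_j\asymp(1+jt)^{-2}$. Differentiating (2.1),

$$-\dot\psi=L\,\Pi_L\sin t+\sum_{0\le j\le i<L}\cos\varphi_j\,\frac{\Pi_L}{\Pi_j}\,\frac{\dot\varphi_i}{\pi-\varphi_i}.$$

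The first term and each summand lie in $[0,C(1+Lt)^{-2}]$. For $L\ge2$, at least $cL^2$ summands have $j\ge L/2$. Each of these is at least $c(1+Lt)^{-2}$, because $\cos\varphi_j\ge\cos\varphi(\pi/2)=1/\pi$. For $L=1$, we have $-\dot\psi=(1-t/\pi)\sin t+(\cos t)/\pi\asymp1$. Thus $-\dot\psi\asymp L^2(1+Lt)^{-2}$, which is (A.2).

Next, $\varphi_i=t-it^2/(3\pi)+O_i(t^3)$. So at $t=0$ the $j$-th term of (2.1) has first derivative $-(L-j)/\pi$ and second derivative

$$-1+\frac{(L-j)(L-j-1)}{\pi^2}+\frac{L(L-1)-j(j-1)}{3\pi^2}.$$

Summing gives $\dot\psi(0)=-L(L+1)/(2\pi)$ and $\ddot\psi(0)=5L(L^2-1)/(9\pi^2)-L$. Since $2\arcsin(d/2)=d+O(d^3)$, (A.3) follows. ∎

## B The Instances

### B.1 Construction

Let $\mathbb T=\mathbb R/2\pi m\mathbb Z$, identified with $[-\pi m,\pi m]$, and let $G(s)=\cos^{4m^2}(s/(2m))$. This function is nonnegative, decreases in $|s|$, and satisfies

$$1-s^2/2\le G(s)\le e^{-s^2/2}.$$

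It is the characteristic function of a sum of $4m^2$ independent signs divided by $2m$. In particular, it is a trigonometric polynomial with nonnegative coefficients. Weighting sines and cosines by their square roots gives a curve $p:\mathbb T\to\mathbb R^{4m^2+1}$ with

$$\langle p(s),p(s')\rangle=G(s-s'),\qquad \|p'\|=1,\qquad 1\le\|p^{(j)}\|^2\le(2j-1)!!.$$

Fix $0<r\le\frac14$, a strength $B>0$ and a number of dents $J\ge1$. Put

$$\eta=r\sqrt{B/m},\qquad w=(B/m)^{1/4},\qquad u_0=1-r^2,\qquad u_1=u_0\cos2\eta.$$

We assume $m\ge J$ and that $w$ is below a small absolute constant. Let $e_+,e_-$ be an orthonormal basis of $\mathbb R^2$. For $\sigma=\pm1$ and $b\in[-1,1]$, define the unit vector

$$x_\sigma(s;b)=\big(\sqrt{u_0}\cos(\eta b),\ \sigma\sqrt{u_0}\sin(\eta b),\ r\,p(s)\otimes e_\sigma\big)\in\mathbb R^{8m^2+4}.$$

Then

$$\langle x_\sigma(s;b),x_{\sigma'}(s';b')\rangle=u_0\cos\big(\eta(\sigma b-\sigma'b')\big)+r^2G(s-s')\mathbf 1_{\sigma=\sigma'}.\tag{B.1}$$

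The first term on the right lies in $[u_1,u_0]$, and $u_1\ge1-3r^2>0$.

Fix a smooth bump $\phi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\phi(0)=1$. Let $Z\subset\mathbb T$ consist of $J$ equally spaced points. Set

$$b(s)=1-2\sum_{z\in Z}\phi\Big(\frac{s-z}w\Big),\qquad \mathcal M_\sigma=\{x_\sigma(s;b(s)):s\in\mathbb T\}.$$

Let $\mu$ be the law of $x_\sigma(s;b(s))$ for independent uniform $\sigma$ and $s$.

**Lemma B.1.** This is a near-uniform instance with clover number zero, $\Delta\asymp r$, $\hat\kappa\asymp1/r$ and $\mathrm{len}\asymp mr$.

*Proof.* By (B.1), the curves are simple and disjoint, and all angles are below $\pi/2$. Since $\eta=rw^2$, we have $|\eta b'|\le Crw$ and $|\eta b''|\le Cr$. So the speed lies in $[r,1.01r]$, which gives the length and near-uniformity.

The acceleration is at most $Cr$. Hence the Euclidean curvature is at most $C/r$, and outside the dents it equals $\|p''\|/r\ge1/r$. Its maximum is $\sqrt{1+\kappa^2}$, so $1/(2r)\le\hat\kappa\le C/r$ and $\tau_1\le0.45r$.

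Points on different curves are at distance at least $\sqrt2r>\tau_1$. Points on one curve with $d_{\mathcal M}\ge\tau_1$ have parameters at least $s_0=\tau_1/(1.01r)\le0.45$ apart. Their distance is at least

$$r\sqrt{2(1-e^{-s_0^2/2})}\ge rs_0\sqrt{1-s_0^2/4}>0.95\,\tau_1.$$

Thus the clover number is zero and $\Delta\asymp\tau_1\asymp r$. ∎

### B.2 The Kernel on the Instances

For a given depth and $i=0,1$, define

$$\beta=\Psi(u_0)-\Psi(u_1),\qquad h_i(s)=\Psi(u_i+r^2G(s))-\Psi(u_i),\qquad \lambda_i=\frac1{2\pi m}\int_{\mathbb T}h_i.$$

Both $h_i$ decrease in $|s|$, and convexity gives $0\le h_1\le h_0$. Put $a=r^2\Psi'(u_0)$ and $\ell=1+Lr$. For $\omega\in\mathbb Z/m$, write $\hat h(\omega)=\int_{\mathbb T}h(s)e^{-i\omega s}ds$.

**Lemma B.2.** Uniformly in all parameters,

$$\beta\asymp\frac{aB}m,\qquad h_0(s)\le Ca\,e^{-s^2/2}\min\Big\{\ell,\,1+\frac1{|s|}\Big\},\qquad \hat h_0(\omega)\ge\frac{ca}{1+\omega^2/\ell^2}.$$

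*Proof.* The first claim follows from (A.2) and $u_0-u_1\asymp\eta^2$.

Write $H(v)=\Psi(u_0+r^2v)-\Psi(u_0)=\sum_{j\ge1}H_jv^j$. Then $H_j\ge0$ and $h_0=H\circ G$. By (A.2), $-\frac d{d\xi}H(1-\xi^2)\asymp a\ell^2(1+\ell\xi)^{-2}$ for $0<\xi\le1$. Integrating,

$$H(1-\xi^2)\asymp\frac{a\ell(1-\xi)}{1+\ell\xi},\qquad H(1)-H(1-\xi^2)\asymp\frac{a\ell^2\xi}{1+\ell\xi}.\tag{B.2}$$

Taking $1-\xi^2=e^{-s^2/2}$ gives the second claim.

For the third, let $S(x)=\sum_jH_j\min\{1,j/x\}\asymp H(1)-H(e^{-1/x})$. By (B.2), $S(x)\le Ca\ell^2x^{-1/2}$ for all $x>0$, and $S(x)\ge ca\ell^2x^{-1/2}$ for $x\ge\ell^2$. The indices $j<\epsilon x$ contribute at most $\epsilon S(\epsilon x)$ to $S(x)$. The indices $j>x/\epsilon$ contribute at most $S(x/\epsilon)$. Both amounts are at most $C\sqrt\epsilon\,a\ell^2x^{-1/2}$. So for a small absolute $\epsilon$,

$$\sum_{\epsilon x\le j\le x/\epsilon}H_j\ge ca\ell^2x^{-1/2}\qquad(x\ge\ell^2).\tag{B.3}$$

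Every $\widehat{G^j}(\omega)$ is nonnegative. For $j\ge\omega^2$, the bounds $(1-js^2/2)_+\le G^j\le e^{-js^2/2}$ give

$$\widehat{G^j}(\omega)\ge\int G^j\Big(1-\frac{\omega^2s^2}2\Big)\ge\frac{4\sqrt2}{3\sqrt j}-\sqrt{\frac\pi2}\,\frac{\omega^2}{j^{3/2}}\ge\frac1{2\sqrt j}.$$

Now apply (B.3) with $x=(\ell^2+\omega^2)/\epsilon$. ∎

## C Proof of the Lower Bound

### C.1 Inequalities Valid at Every Stopping Time

Give $\mathbb R^N$ the inner product $\langle u,v\rangle=\frac1N\sum u_jv_j$. Let $y$ be the label vector and $\bar y$ its mean. Let $\mathbf K=(K(x_i,x_j)/N)$, so that $0\preceq\tau\mathbf K\preceq I$. The iterate $f=f_k$ is

$$f=\frac1N\sum_jg_jK(\cdot,x_j),\qquad g=q(\mathbf K)y,\qquad q(x)=\tau\sum_{i<k}(1-\tau x)^i.$$

Put $A=\langle y,g\rangle$. Then $A>0$, since $q\ge\tau$ on $[0,1/\tau]$.

**Lemma C.1.** For every $k\ge1$:

(a) $\|f\|_{\mathcal H}^2\le\langle y,\mathbf Ky\rangle A^2$.

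(b) Suppose $\mathbf K=c_0\mathbf 1\langle\mathbf 1,\cdot\rangle+\mathbf K^\circ$ with $c_0\ge0$ and $\mathbf K^\circ\succeq0$. Write $\|v\|_\circ^2=\langle v,\mathbf K^\circ v\rangle$. If $\|y\|_\circ=\|\mathbf 1\|_\circ=Y$ and $\theta:=1-\bar y^2>0$, then $\|g\|_\circ\le20\,\theta^{-2}YA$.

*Proof.* (a) Let $X$ have the spectral distribution of $\mathbf K$ at the unit vector $y$. On $[0,1/\tau]$, the function $q$ is nonincreasing, while $xq(x)=1-(1-\tau x)^k$ is nondecreasing and at most $1$. Applying Chebyshev's association inequality twice,

$$\|f\|_{\mathcal H}^2=\mathbb E[Xq(X)^2]\le\mathbb E[Xq(X)]\,\mathbb E q(X)\le\mathbb EX\,(\mathbb Eq(X))^2.$$

(b) Let $t=k\tau$ and $y_0=y-\bar y\mathbf 1$. Then $\langle y,y_0\rangle=\|y_0\|^2=\theta$ and $\langle y_0,\mathbf Ky_0\rangle=\|y_0\|_\circ^2\le4Y^2$. From $(1-\tau x)^k\le(1+tx)^{-1}$ we get $q(x)\ge(x+1/t)^{-1}$. By Cauchy–Schwarz,

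$$\theta^2\le\langle y,(\mathbf K+1/t)^{-1}y\rangle\,\langle y_0,(\mathbf K+1/t)y_0\rangle\le A(4Y^2+1/t).$$

If $tY^2\ge1$, then $\|g\|_\circ^2\le\langle g,\mathbf Kg\rangle\le A\le5\theta^{-2}Y^2A^2$, which suffices.

If $tY^2<1$, then $t\le5\theta^{-2}A$, and it is enough to show $\|g\|_\circ\le4tY$. Since $q\le t$ and $\mathbf K^\circ\preceq\mathbf K$, we have $\|q(\mathbf K)y_0\|_\circ\le2tY$. For the remaining part, let $v_i=(I-\tau\mathbf K)^i\mathbf 1$. Then $\langle\mathbf 1,v_i\rangle\ge0$ and

$$v_{i+1}=(I-\tau\mathbf K^\circ)v_i-\tau c_0\langle\mathbf 1,v_i\rangle\mathbf 1.$$

The sum $\Sigma=\tau\sum_{i<k}\langle\mathbf 1,v_i\rangle=\langle\mathbf 1,q(\mathbf K)\mathbf 1\rangle$ satisfies $c_0\Sigma^2\le\langle q(\mathbf K)\mathbf 1,\mathbf Kq(\mathbf K)\mathbf 1\rangle\le\Sigma$. Thus $c_0\Sigma\le1$. As $I-\tau\mathbf K^\circ$ does not increase $\|\cdot\|_\circ$, we get $\|v_i\|_\circ\le2Y$ for $i\le k$. Hence $\|q(\mathbf K)\mathbf 1\|_\circ\le2tY$. ∎

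### C.2 The Prediction at a Dent

Let $(\sigma_j,s_j)$ be the parameters of the sample. In this subsection, $f$ is the output obtained from the *undented* points $x_j=x_{\sigma_j}(s_j;1)$. It equals the actual output unless some $s_j$ is within $w$ of $Z$. That event, a *hit*, satisfies

$$\mathbb P(\text{hit})\le\frac{NJw}{\pi m}.\tag{C.1}$$

Let $\gamma=\frac1N\sum_jg_j\sigma_j\delta_{s_j}$, a signed measure of total mass $A$. By (B.1),

$$K(x_i,x_j)=\Psi(u_1)+\mathbf 1_{\sigma_i=\sigma_j}\big(\beta+h_0(s_i-s_j)\big),\tag{C.2}$$

$$D(s):=f(x_+(s;-1))-f(x_-(s;-1))=(h_1*\gamma)(s)-\beta A.\tag{C.3}$$

If $f$ separates the dented curves, then $D(z)>0$ for all $z\in Z$. Both labels must also occur in the sample. Indeed, if all labels equal $\sigma$, then $f=\sigma A\Psi(u_1)$ on the undented part of $\mathcal M_{-\sigma}$.

A common shift of the $s_j$ preserves their law, the Gram matrix and the labels. It therefore preserves $k$ and $g$, and it shifts $D$. So in the next two lemmas we may replace the fixed point $z$ by an independent uniform point of $\mathbb T$.

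**Lemma C.2 (Dense samples).** If $\beta>\lambda_0$, then for every $z$,

$$\mathbb P(D(z)\ge0)\le\frac{2L(\beta+\lambda_0)}{N(\beta-\lambda_0)^2}.$$

*Proof.* Let $F=\mathbb E_{\sigma,s}[\sigma K(\cdot,x_\sigma(s;1))]$ and $\Lambda=(\beta+\lambda_0)/2$. By (C.2), $F(x_\sigma(s;1))=\sigma\Lambda$. Hence $\|F\|_{\mathcal H}^2=\Lambda$ and $\langle f,F\rangle_{\mathcal H}=A\Lambda$. For $U=f/A-F$, Lemma C.1(a) gives

$$\mathbb E\|U\|_{\mathcal H}^2\le\mathbb E\langle y,\mathbf Ky\rangle-\Lambda=\frac{L-\Lambda}N.$$

Let $\Phi_s=K(\cdot,x_+(s;-1))-K(\cdot,x_-(s;-1))$. The kernel $\langle\Phi_s,\Phi_{s'}\rangle_{\mathcal H}=2(\beta+h_0(s-s'))$ is nonnegative, with mean $4\Lambda$ in each variable. By Schur's test, the mean over $s$ of $\langle U,\Phi_s\rangle_{\mathcal H}^2$ is at most $4\Lambda\|U\|_{\mathcal H}^2$. Finally, $\langle U,\Phi_s\rangle_{\mathcal H}=D(s)/A+\beta-\lambda_1$ is at least $\beta-\lambda_0$ whenever $D(s)\ge0$. Apply Markov's inequality. ∎

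**Lemma C.3 (An empty window).** Let $N\le m^2$ and $Q=B+\log(1+\min\{\ell,m\})$. There is an event $\mathcal E$ of probability at least $0.9$ such that, for every $z$ and $0<T\le\pi m$,

$$\mathbb P\big(\mathcal E,\ \text{both labels occur},\ \text{no }s_j\text{ is within }T\text{ of }z,\ D(z)\ge0\big)\le\frac{C\,\varepsilon(T)\sqrt Q}B.$$

Here $\varepsilon(T)=\log(2/T)$ for $T\le1$, and $\varepsilon(T)=Te^{-T^2/2}$ for $T>1$.

*Proof.* By (C.2), Lemma C.1(b) applies with $c_0=\Psi(u_1)$. By Lemma B.2,

$$\mathbb EY^2\le\beta+\lambda_0+\frac{h_0(0)}N\le Ca\Big(\frac{B+\log(1+\ell)}m+\frac\ell N\Big).$$

Also $\mathbb P(0<\theta<1/40)\le1/20$. For $N<80$ this event is empty, and for $N\ge80$ the bound follows from $\mathbb E\bar y^2=1/N$. Let $\mathcal E$ be the shift-invariant event that $Y^2\le20\,\mathbb EY^2$ and $\theta\notin(0,1/40)$. Assume from now on that $\mathcal E$ holds and both labels occur. Then $\|g\|_\circ\le CYA$.

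Let $W$ be the periodic solution of $W+W'/\ell=\gamma$. Parseval's identity and Lemma B.2 give

$$ca\|W\|_{L^2}^2\le\iint h_0(s-s')\,d\gamma(s)\,d\gamma(s')\le2\|g\|_\circ^2.$$

The second inequality follows by splitting $\gamma$ by class and using (C.2).

Between consecutive $s_j$, the function $W$ is a multiple of $e^{-\ell s}$. On each such interval $(\int|W|)^2\le\frac2\ell\int W^2$. Applying Cauchy–Schwarz over the $N$ intervals, or directly on $\mathbb T$,

$$\|W\|_{L^1}^2\le\min\Big\{\frac{2N}\ell,2\pi m\Big\}\|W\|_{L^2}^2\le C\Big(B+1+\min\Big\{\frac m\ell,1\Big\}\log(1+\ell)\Big)A^2\le CQA^2.$$

Let $h=\min\{h_1,h_1(T)\}$. Lemma B.2 gives $\|h\|_{L^1}\le Ca\,\varepsilon(T)$ and $\|h'\|_{L^1}/\ell\le2h_1(T)/\ell\le Ca\,\varepsilon(T)$. Therefore

$$\|h*\gamma\|_{L^1}=\|(h+h'/\ell)*W\|_{L^1}\le Ca\,\varepsilon(T)\sqrt Q\,A.$$

If no $s_j$ is within $T$ of $s$ and $D(s)\ge0$, then $(h*\gamma)(s)\ge\beta A$ by (C.3). The fraction of such $s\in\mathbb T$ is at most $\|h*\gamma\|_{L^1}/(2\pi m\beta A)$. Since $m\beta\asymp aB$, the claim follows. ∎

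**Proof of Theorem 3.1.** Take $J=1$ and $B=B_0\log^2m$, with $B_0$ a large absolute constant. This instance does not depend on $L$ or $N$, and Lemma B.1 gives its geometry. Apply Lemma C.3 with $T=w$. For large $m$ we have $\varepsilon(w)\le\log m$ and $Q\le2B$. Together with (C.1), the probability of separation is at most

$$\frac{NB_0^{1/4}\sqrt{\log m}}{\pi m^{5/4}}+\frac1{10}+\frac C{\sqrt{B_0}}.$$

Choose $B_0$, and then $c$, to make this at most $1/4$. ∎

**Remark C.4.** The hypotheses of [1] also involve bounds $M_3,M_4,M_5$ on higher derivatives of the curves. Keeping $\eta$ and taking $w=(B/m)^{1/10}$ gives $M_j\le Cr^{1-j}$ for $j\le5$. The same proof then gives failure for $N\le c\,m^{11/10}/\log^{1/5}m$. So the sample size must be superlinear in the length even when $\Delta^{-1}$, $\kappa$, the $M_j$ and the clover number are all bounded.

## D Proof of the Depth Hierarchy

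**Choice of $r$ and $B$.** Fix the depth, $r$ and $B$, and let $m\to\infty$. Put $d_0=\sqrt2r$ and $\xi(s)=\sqrt{1-e^{-s^2/2}}$. Since $G(s)\to e^{-s^2/2}$, Lemma B.2 and dominated convergence give

$$m\lambda_0,\ m\lambda_1\ \to\ \frac1{2\pi}\int_{\mathbb R}\big[\chi(d_0\xi(s))-\chi(d_0)\big]ds.$$

Also $m\beta\to2r^2u_0\Psi'(u_0)B=-d_0\chi'(d_0)u_0B$. At depth $L'$, let $B_{L'}>0$ be the value of $B$ for which these limits agree. Taylor expansion of $\chi$ at $d_0$ gives

$$2\pi u_0B_{L'}=\int_{\mathbb R}(1-\xi)+\frac{d_0\,\vartheta_{L'}}2\int_{\mathbb R}(1-\xi)^2+O_{L'}(r^2).$$

By (A.3), we can fix $r$ so small that $B_1<\dots<B_{L+1}$. Fix $B\in(B_L,B_{L+1})$. For large $m$, we then have $\beta+\lambda_0\le C_L/m$ at all depths up to $L+1$, and

$$\beta-\lambda_0\ge\frac{c_L}m\ \text{ at depths }L'\le L,\qquad \lambda_1-\beta\ge\frac{c_L}m\ \text{ at depth }L+1.\tag{D.1}$$

None of these quantities depends on $J$, which we choose next.

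**Failure at depths $L'\le L$.** By Lemma C.2 and (D.1), there is $C_1=C_1(L)$ such that $\mathbb P(D(z)\ge0)\le1/5$ whenever $N\ge C_1m$.

Put $J=\lceil20e^{C_1T}\rceil$. Choose $T=T(L)>1$ so large that $J$ times the bound in Lemma C.3 is at most $1/20$. This is possible because $Q\le B+\log(2+L)$ and $\varepsilon(T)=Te^{-T^2/2}$. The instance is now fixed. By (C.1), a hit has probability at most $1/20$ when $N\le c_Lm^{5/4}$. This settles the range $N\ge C_1m$.

Suppose $N<C_1m$. For large $m$, the $J$ windows of radius $T$ around $Z$ are disjoint. Each contains no $s_j$ with probability

$$p_0=\Big(1-\frac T{\pi m}\Big)^N\ge e^{-C_1T}.$$

These events are pairwise negatively correlated. By Chebyshev's inequality, some window is empty except with probability $1/(Jp_0)\le1/20$. Lemma C.3 and a union bound over $Z$ now bound the probability of separation by $\frac1{20}+\frac1{20}+\frac1{10}+\frac1{20}=\frac14$.

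**Success at depth $L+1$.** We now use the actual sample from the dented curves. Let $c_0=\Psi(u_1)$ and $K^\circ=K-c_0$. By (B.1), $h_1\le K^\circ\le\beta+h_0$ within a class, and $0\le K^\circ\le\beta$ across classes. Define

$$V=\int K^\circ(\cdot,x')y(x')\,d\mu(x'),\qquad \Gamma=2(\beta+\lambda_0),\qquad \epsilon=\frac{\lambda_1-\beta}{40\Gamma}.$$

Then $c_L/m\le\Gamma\le C_L/m$ and $c_L\le\epsilon\le1/80$. On all of $\mathcal M$,

$$yV\ge\frac{\lambda_1-\beta}2=20\epsilon\Gamma,\qquad |V|\le\int K^\circ(\cdot,x')\,d\mu(x')\le\frac\Gamma2.$$

An isometry exchanges the two curves and preserves $\mu$, so $\int V\,d\mu=0$.

Write $K_N^\circ v=\frac1N\sum_jK^\circ(\cdot,x_j)v(x_j)$, and let a bar denote a sample mean. For $N\ge C_Lm\log m$, with probability at least $1-1/m$,

$$\|K_N^\circ y-V\|_\infty\le\epsilon\Gamma,\qquad \|K_N^\circ1\|_\infty\le\Gamma,\qquad |\bar y|\le\epsilon^2,\qquad |\bar V|\le\epsilon\Gamma.\tag{D.2}$$

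The last two bounds follow from Hoeffding's inequality. For the first two, the summands at a fixed point are bounded by $L+1$ and have second moment at most $(L+1)\Gamma$. By Bernstein's inequality, a deviation of $\epsilon\Gamma/2$ has probability at most $2e^{-c_LN/m}$. Since $K^\circ$ is $C_L$-Lipschitz, a union bound over a net of $C_Lm^2$ points gives (D.2).

By (2.2), $f_k=o_k+v_k$, where the $o_k$ are constants, $o_0=0$, and

$$v_k=\tau\sum_{i<k}K_N^\circ(y-f_i),\qquad o_{k+1}=(1-\tau c_0)o_k+\tau c_0(\bar y-\bar v_k).$$

Here $0\le\tau c_0\le1$. Let $k_*=\lfloor\epsilon/(\tau\Gamma)\rfloor$. We claim that on the event (D.2),

$$\|f_k-k\tau V\|_\infty\le8\epsilon^2\qquad(k\le k_*).$$

Suppose this holds for all indices below $k$. Then $\|f_i\|_\infty\le2\epsilon$ for $i<k$. By (D.2) and $K^\circ\ge0$, we get $\|v_i-i\tau V\|_\infty\le3\epsilon^2$ for $i\le k$. Hence $|\bar v_i|\le4\epsilon^2$ and $|o_k|\le5\epsilon^2$, which proves the claim at $k$.

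For large $m$ we have $k_*\tau\Gamma\ge\epsilon/2$. Thus $yf_{k_*}\ge10\epsilon^2-8\epsilon^2>0$ on $\mathcal M$. This proves Theorem 3.3. ∎

## E Proof of the Upper Bound

Here the instance is arbitrary. Points $x=x(s)$ and $x'=x(s')$ are parameterized by arc length, and $d=\|x-x'\|\le\sqrt2$. Integrals are with respect to arc length.

By [1, Lemmas E.3, E.4], $\|\ddot x\|\le2\hat\kappa$, each curve has length at least $1/\hat\kappa$, and $\angle(x,x')\ge\frac{19}{20}d_{\mathcal M}$ when $d_{\mathcal M}\le\tau_1$. Consequently

$$\Delta<1,\qquad \|\ddot x\|\le1/\Delta,\qquad \nu\ge8,\qquad d\ge\tfrac12\min\{d_{\mathcal M},\Delta\}.$$

Let $R=C_0\Delta^{-1}\log\nu$, with $C_0$ a large absolute constant. For every $x$,

$$\int_{\mathcal M}e^{-Rd/4}\,dx'\le\frac{16}R+\mathrm{len}\cdot e^{-R\Delta/8}\le\frac{17}R.\tag{E.1}$$

**Lemma E.1.** For $x\ne x'$, with subscripts denoting partial derivatives,

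$$0\le1-d_s^2\le\frac{4d^2}{\Delta^2},\qquad |d_{ss}|+|d_{ss'}|\le\frac{Cd}{\Delta^2},\qquad |d_{sss'}|\le\frac C{\Delta^2}.$$

*Proof.* Let $e=(x-x')/d$. The sine of the angle between $e$ and $\dot x$ is at most $2d/\Delta$. This follows from Taylor's theorem if $d_{\mathcal M}\le\Delta$, and is trivial otherwise. The same holds for $\dot x'$. We have

$$d_s=\langle e,\dot x\rangle,\qquad d_{ss}=\frac{1-d_s^2}d+\langle e,\ddot x\rangle,\qquad e_{s'}=-\frac{\dot x'-\langle e,\dot x'\rangle e}d.$$

So $\|e_{s'}\|\le2/\Delta$. Since $\ddot x\perp\dot x$ and $e_{s'}\perp e$, the bounds on $1-d_s^2$, $d_{ss}$ and $d_{ss'}=\langle e_{s'},\dot x\rangle$ follow. The last bound follows from

$$d_{sss'}=-\frac{2d_sd_{ss'}}d-\frac{(1-d_s^2)d_{s'}}{d^2}+\langle e_{s'},\ddot x\rangle.\qquad∎$$

For $v\in H^1(\mathcal M)$, put $\|v\|_R^2=\int(v')^2+R^2v^2$. In the next two lemmas, $f=\sum_j\alpha_jK(\cdot,x_j)$ with arbitrary real $\alpha_j$ and $x_j\in\mathcal M$.

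**Lemma E.2.** For every $v\in H^1(\mathcal M)$, we have $\big|\sum_j\alpha_jv(x_j)\big|\le C_L\|v\|_R\|f\|_{\mathcal H}$.

*Proof.* We identify kernels with their integral operators on $L^2(\mathcal M)$. With $u=\langle x,x'\rangle$, let $E(x,x')=u^2e^{-R\sqrt{1-u^2}}$. The subordination formula

$$e^{-R\sqrt{1-u^2}}=\frac R{2\sqrt\pi}\int_0^\infty t^{-3/2}e^{-R^2/(4t)}e^{-t}e^{tu^2}dt$$

shows that the coefficient of $u^{2j+2}$ in $E$ lies in $[0,CR(1+j)^{-3/2}]$. The first term of (2.1) dominates $2^{1-L}u\,k_0(u)$ coefficientwise, so $a_{2j+2}\ge c_L(1+j)^{-3/2}$. Hence $0\preceq E\preceq C_LR\,K$.

As a function of distance, $E=\Xi(d)=(1-d^2/2)^2e^{-R\varsigma(d)}$, where $\varsigma(d)=d\sqrt{1-d^2/4}$. On $[0,\sqrt2]$ we have $\varsigma\ge d/\sqrt2$, $\varsigma'=1+O(d^2)$ and $\varsigma''=O(d)$. Therefore $\Xi'(0)=-R$ and

$$R^{-1}|\Xi'|+R^{-2}|\Xi''|+|\Xi''-R^2\Xi|\le Ce^{-Rd/2}.$$

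Let $P=R^2-\partial_s^2$. Off the diagonal, Lemma E.1 gives

$$|PE|=\big|R^2\Xi-\Xi''+\Xi''(1-d_s^2)-\Xi'd_{ss}\big|\le C\Delta^{-2}e^{-Rd/4}.$$

On the diagonal, $\partial_sE$ jumps by $-2R$. So as operators $PE=2R\,I+S$. By Schur's test and (E.1), $\|S\|\le C/(\Delta^2R)\le R$.

It follows that $P^{-1}=E(2R\,I+S)^{-1}$. Multiplying by the adjoint gives $P^{-2}\preceq R^{-2}E^2$. The square root is operator monotone, so

$$P^{-1}\preceq E/R\preceq C_LK.$$

Thus for $g\in L^2$ we have $|\int gv|\le\|v\|_R\langle g,P^{-1}g\rangle^{1/2}\le C_L\|v\|_R\langle g,Kg\rangle^{1/2}$. Let $g$ approximate $\sum_j\alpha_j\delta_{x_j}$, and use the continuity of $v$ and $K$. ∎

**Lemma E.3.** At every $x\in\mathcal M$ other than the $x_j$, we have $|\partial_s^2f|\le C_LR^{3/2}\|f\|_{\mathcal H}$.

*Proof.* By (A.2), $\Psi(1)-\Psi(e^{-1/R^2})\le C_L/R$. Hence

$$\sum_{n\le R^2}na_n\le C_LR,\qquad \sum_{n>R^2}a_n\le\frac{C_L}R.\tag{E.2}$$

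Split the series for $\Psi$ at degree $R^2$. Write $\chi=\chi_\le+\chi_>$ and $f=f_\le+f_>$ accordingly.

*Low degrees.* Both $\dot x$ and $\ddot x+x$ are orthogonal to $x$. So for $n\le R^2$,

$$\|\partial_s^2x^{\otimes n}\|^2=n^2+n\|\ddot x+x\|^2+2n(n-1)\le4nR^2.$$

Since $\|f\|_{\mathcal H}^2=\sum_na_n\|\sum_j\alpha_jx_j^{\otimes n}\|^2$, Cauchy–Schwarz and (E.2) give $|\partial_s^2f_\le|\le C_LR^{3/2}\|f\|_{\mathcal H}$.

*High degrees.* We claim that

$$|\chi_>^{(i)}(d)|\le C_LR^{i-1}e^{-Rd/2}\qquad(i=1,2,3).\tag{E.3}$$

Direct differentiation gives $|\partial_d^i(1-d^2/2)^n|\le Cn^{i/2}e^{-nd^2/4}$. For $d\ge1/R$ and $n>R^2$, this is at most $CR^ie^{-R^2d^2/8}$. Summing with (E.2) proves (E.3) in that range.

For $d\le1/R$, use $\chi_>=\chi-\chi_\le$ and $\chi\in C^3$. By (E.2), $|\chi_\le'|\le d\sum_{n\le R^2}na_n\le C_L$. Likewise $|\chi_\le^{(i)}|\le C\sum_{n\le R^2}n^{i/2}a_n\le C_LR^{i-1}$ for $i=2,3$. This proves (E.3).

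Now fix $x$ and put $v(x')=\chi_>''(d)d_s^2+\chi_>'(d)d_{ss}$, so that $\partial_s^2f_>=\sum_j\alpha_jv(x_j)$. By Lemma E.1, $v$ extends continuously to $x'=x$. By Lemma E.1 and (E.3),

$$R|v|+|\partial_{s'}v|\le C_LR^2e^{-Rd/4}.$$

So $v\in H^1$, and $\|v\|_R\le C_LR^{3/2}$ by (E.1). Apply Lemma E.2. ∎

**Proof of Theorem 3.2.** The samples are almost surely distinct, so Lemma E.2 shows that the Gram matrix is positive definite. Hence $f_k$ converges uniformly to the interpolant $f=\sum_j\alpha_jK(\cdot,x_j)$, at a rate determined by $\tau$ and that matrix.

The label $y$ is constant on each curve, so Lemma E.2 gives

$$\|f\|_{\mathcal H}^2=\sum_j\alpha_jy(x_j)\le C_LR\sqrt{\mathrm{len}}\;\|f\|_{\mathcal H}.$$

Suppose all gaps between consecutive samples on each curve have length at most $h$. The function $f-y$ vanishes at both ends of each gap. By Lemma E.3,

$$\|f-y\|_\infty\le C_Lh^2R^{5/2}\sqrt{\mathrm{len}}.$$

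This is at most $1/2$ for $h=c_LR^{-5/4}\mathrm{len}^{-1/4}$, that is, for $\mathrm{len}/h=C_L(\nu\log\nu)^{5/4}$.

Divide the curves into arcs with lengths between $h/4$ and $h/2$. Every arc contains a sample, except with probability at most $(4\,\mathrm{len}/h)\,e^{-N\rho_{\min}h/4}$. This is at most $\delta$ for the stated $N$. On the complementary event $yf\ge1/2$ on $\mathcal M$, so $f_k$ separates the curves as soon as $\|f_k-f\|_\infty<1/2$. ∎
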